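\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tn}{tn}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{Tracy--Widom law for growing powers of a\\ non-Hermitian Haar quantum expander}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $m$-th power of the quantum channel $\cE$ built from $d$ independent Haar unitaries of dimension $N$. Both $d\ge2$ and $m\ge1$ may depend on $N$, the pair $(d,m)=(2,1)$ being excluded. For $m=o(N/\ln N)$, the square of the second singular value of $\cE^m$ is asymptotic in probability to $(1-1/d)\,d^{-m}(m+1)^{m+1}/m^m$. For $m=o(\sqrt N)$, its relative fluctuations have order $(m/N^2)^{2/3}$ and follow the GOE Tracy--Widom law, and the largest non-trivial singular values converge to the Airy$_1$ process. When $m$ has order $\sqrt N$, convergence to the Airy$_1$ process with this normalization fails. The proofs combine an exact trace formula for powers with Hastings' rung cancellation.
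\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Notations and the Airy process}\label{notations}
The space $\mathrm M_N(\mathbb C)$ carries the Hilbert--Schmidt scalar product, and $s_1\ge s_2\ge\cdots$ denote the singular values of an operator on it. We write $[d]=\{1,\dots,d\}$, and $\#\pi$ for the number of cycles of a permutation $\pi$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants. For a point process $\xi$ on $\mathbb R$ we set $\xi(F)=\int F\,\mathrm d\xi$. Convergence of point processes is in law, for the vague topology.

A GOE matrix $X$ of size $n$ is a centered real symmetric Gaussian matrix with $\EE X_{ab}X_{a'b'}=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/n$. We use the following classical facts \cite{TW,AGZ,RRV}. The numbers $n^{2/3}(\lambda_j(X)-2)$ converge to the \textit{Airy$_1$ process}. Its largest point has the continuous \textit{Tracy--Widom} distribution function $\mathrm F_1$, and has exponential moments of all orders. The process is Pfaffian with a locally bounded kernel, so its moment measures determine it.

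\subsection{Iterated channels and previous results}
Let $(U(s))_{s\in[d]}$ be independent Haar unitaries of dimension $N$, and let
\[
\cE(M)=\frac1d\sum_{s=1}^dU(s)^*MU(s).
\]
After $m$ uses of this channel, the Hilbert--Schmidt distance from a state to the maximally mixed state has been multiplied by at most $s_2(\cE^m)$, and this constant is the best possible. As $\cE$ is not normal, it cannot be read from $s_2(\cE)$ or from the second eigenvalue.

Hastings \cite{Has} showed that Haar unitaries give quantum expanders and found the limit of the gap in the Hermitian version of the model; see also Pisier \cite{Pis}. Timhadjelt \cite{Tim} adapted his Schwinger--Dyson method to $\cE$ and its powers. She obtained, uniformly in $d$,
\[
\EE s_2(\cE)\le\frac{2\sqrt{d-1}}d\Big(1+c\frac{\ln N}{N^{1/12}}\Big),\qquad
\big(\EE s_2(\cE^m)^2\big)^{1/2m}\le\frac1{\sqrt d}\Big(1+c\frac{\ln N}{N^{1/12}}\Big),
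\]
the second for a value of $m$ of order $N^{1/12}$. These estimates are our starting point.

For fixed $d$ and $m$, the limit of $s_2(\cE^m)$ follows from the strong convergence theorem of Bordenave and Collins \cite{BC}. It is the norm of a power of an $R$-diagonal element, a quantity studied in \cite{Lar,KS}. Chen, Garza-Vargas and van Handel \cite{CGV} proved the rate $N^{-1/2+o(1)}$ for polynomials of bounded degree in Haar unitaries, as well as strong convergence in large representations. None of these results identifies fluctuations.

For random regular graphs, the Tracy--Widom law is a theorem of Huang, McKenzie and Yau \cite{HMY}. For fixed powers of a matrix with independent entries, the global singular value distribution is found in \cite{AGT}. For products of \textit{independent} complex Ginibre matrices, Airy statistics persist as long as the number of factors is small compared with the dimension \cite{ABK,LWW}; real Ginibre products are treated in \cite{Real}. Here a single operator of dimension $N^2$ is repeated, and for fixed $d$ it depends on only $O(N^2)$ random parameters. We find that Airy statistics then stop at the fourth root of the dimension.

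\subsection{Model and main theorems}
Throughout, $d=d_N$ and $m=m_N$ are arbitrary sequences of integers with
\begin{equation}\label{H}
d\ge2,\qquad m\ge1,\qquad(d,m)\ne(2,1).
\end{equation}
In the excluded case $s_2(\cE)=1$. We set $\kappa=1-1/d$, $v_*=1/(m+1)$ and
\[
\sigma_{d,m}^2=\frac{\kappa}{d^m}\,\frac{(m+1)^{m+1}}{m^m},\qquad
\omega^3=\frac{N^2}{2\kappa m\,(1-v_*/\kappa)^2}.
\]
Condition \eqref{H} gives
\begin{equation}\label{H2}
v_*/\kappa\le3/4,\qquad d(1-v_*)\ge4/3.
\end{equation}
Hence $\omega^3\asymp N^2/m$ and $m/\omega\asymp(m^2/N)^{2/3}$. The \textit{edge process} is
\[
\xi_N=\sum_{j=1}^{N^2-1}\delta_{a_j},\qquad
a_j=\frac{2m}{m+1}\,\omega^2\Big(\frac{s_{j+1}(\cE^m)^2}{\sigma_{d,m}^2}-1\Big).
\]

\begin{thm}\label{main}
Assume \eqref{H} and $m=o(\sqrt N)$. Then $\xi_N$ converges to the Airy$_1$ process, and for each fixed $k$ the vector $(a_1,\dots,a_k)$ converges in law to its $k$ largest points. In particular, for all real $t$,
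\[
\mathbb P\Big(\frac{4m}{m+1}\,\omega^2\Big(\frac{s_2(\cE^m)}{\sigma_{d,m}}-1\Big)\le t\Big)\longrightarrow\mathrm F_1(t).
\]
\end{thm}

\begin{cor}\label{ram}
In the setting of Theorem \ref{main}, $\mathbb P(s_2(\cE^m)\le\sigma_{d,m})\to\mathrm F_1(0)\approx0.83$.
\end{cor}

Since $\sigma_{d,1}=2\sqrt{d-1}/d$, the case $m=1$ shows that Ramanujan quantum expanders exist for all $d\ge3$ in all large dimensions. Jain \cite{Jai} asks for constructions of such channels; ours are not explicit.

The next theorem shows that $o(\sqrt N)$ cannot be replaced by $O(\sqrt N)$.

\begin{thm}\label{threshold}
Assume \eqref{H} and $m\asymp\sqrt N$. Then no subsequence of $(\xi_N)$ converges to the Airy$_1$ process.
\end{thm}

This is a statement about the whole edge process. We do not identify its limit in this regime, nor the law of $a_1$ alone. The first order, on the other hand, remains valid much longer.

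\begin{thm}\label{norm}
Assume \eqref{H} and $m=o(N/\ln N)$. Then $s_2(\cE^m)/\sigma_{d,m}\to1$ in probability. If also $m\to\infty$, then
\[
s_2(\cE^m)=(1+o(1))\sqrt{e(1-1/d)\,m}\;d^{-m/2}\quad\text{in probability.}
\]
\end{thm}

\section{Trace method and first-passage decomposition}
\subsection{Strategy}
Let $H$ be the restriction of $\sigma_{d,m}^{-2}\cE^{*m}\cE^m$ to traceless matrices. We compute the joint moments of $\Tr f(H)$ for polynomials $f$ of degree of order $\omega$ that concentrate near $1$, and compare them with the GOE. This scheme and the reduction to trivalent diagrams come from Soshnikov \cite{Sos} and Feldheim and Sodin \cite{FS}.

First, we write $\Tr f(H)$ exactly as a sum over cyclically reduced words whose partial exponent sums, called heights, stay in a strip of width $m$. Second, we expand the Haar integral and remove the trivial singular value by Hastings' rung cancellation \cite{Has,Tim}. Each remaining term consists of long chains, in which two stretches of a word are glued together, and of irregular parts whose weight decays exponentially with their size. Their powers of $N$ are controlled by an Euler characteristic, as in Magee and Puder \cite{MP}.

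Third, we sum over the chains. Because the same unitaries are used at every step, two stretches can be glued with a vertical shift $q$. An unshifted chain has weight of order $\omega$, and a shifted one has weight $O(m/|q|)$. Shifts therefore become visible when $m\asymp\omega$, that is, when $m\asymp\sqrt N$. They play the role of the non-zero Fourier modes in Sodin's work on band matrices \cite{Sod}.

\subsection{An exact trace formula}
Replacing each $U(s)$ by its adjoint, we may let it act by $M\mapsto U(s)MU(s)^*$. A \textit{letter} is a pair $(s,\pm)$ and stands for $U(s)^{\pm1}$. For a word $w$, let $\mathcal U(w)$ be the corresponding product. Its trace on traceless matrices is
\[
\chi(w)=|\Tr\mathcal U(w)|^2-1.
\]
The \textit{corner} between two consecutive letters is a \textit{turn} if their signs differ. We write $\tn(w)$ for the number of turns.

\begin{defi}
A \textbf{circuit} is a non-empty cyclically reduced word $w=w_1\cdots w_k$ together with heights $h_0,h_1,\dots,h_k=h_0$ in $\{0,\dots,m\}$, where $h_j-h_{j-1}=\pm1$ is the sign of $w_j$. The corner between $w_k$ and $w_1$ is its \textbf{root}. We set
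\[
W_v(w)=\Big(\frac v\kappa\Big)^{\tn(w)/2}\big(d(1-v)\big)^{-k/2},\qquad
\varrho_v(w)=\frac12\Big(\mathbf 1(\text{the root is a turn})+\frac v{1-v}\Big).
\]
\end{defi}
For a circuit, turns are counted cyclically, and both $k$ and $\tn(w)$ are even. For a word that is not closed we define $W_v$ by the same formula, counting interior turns only. Put
\[
y(v)=\frac{v_*(1-v_*)^m}{v(1-v)^m}.
\]

\begin{prop}\label{trace}
For every polynomial $f$ with $f(0)=0$ we have
\[
\Tr f(H)=(N^2-1)\mathcal D(f)+\cY(f),\qquad\cY(f)=\sum_{w\ \mathrm{circuit}}c_w(f)\chi(w),
\]
where, the integrals being over any circle around $0$ of radius at most $v_*$,
\begin{align*}
c_w(f)&=\frac1{2\pi i}\oint f(y(v))\,\varrho_v(w)W_v(w)\,\frac{\mathrm dv}v,\\
\mathcal D(f)&=\frac1{2\pi i}\oint f(y(v))\,\frac{-v_*(1-v/v_*)^2}{\kappa(1-v_*/\kappa)(1-v/\kappa)(1-v)}\,\frac{\mathrm dv}v.
\end{align*}
Moreover $c_w(f)=0$ unless $\tn(w)\le2\deg f$, in which case $k\le2m\deg f$.
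\end{prop}
\begin{proof}
Let $t_*=v_*(1-v_*)^m$. Then $\Tr(H/t_*)^p=(\kappa d^m)^{-p}\sum\chi(w)$, the sum running over all words, reduced or not, with signs $(+^m-^m)^p$. Such a word is a walk on the Cayley tree of the free group whose height goes from $0$ to $m$ and back $p$ times. Give each reflection at height $0$ the weight $t/(\kappa d^m)$, where $t$ is a formal variable.

Let $P_h$ be the total weight of the excursions that leave a vertex of height $h$ upwards and stop at the first return. Define $R_h$ likewise for downward excursions. At the boundary, let the reflections count as excursions: $P_m=1$ and $R_0=t/(\kappa d^m)$. An excursion reverses the direction of the walk. Forbidding one of its $d$ possible first edges multiplies its weight by $\kappa$. Thus
\[
P_{h-1}=\frac{dP_h}{1-\kappa P_hR_h}\quad(h\ge1),\qquad
R_{h+1}=\frac{dR_h}{1-\kappa P_hR_h}\quad(h<m).
\]
Computing $P_{h-1}R_h$ from each equation shows that $v:=\kappa P_hR_h$ does not depend on $h$. Hence $P_h=(d/(1-v))^{m-h}$ and $v(1-v)^m=t$. The words that reduce to the identity have generating function $(1-P_0R_0)^{-1}=(1-v/\kappa)^{-1}$.

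Any other word, repeated periodically, follows an axis in the tree. Cut the walk at the first crossing of each edge of this axis. Over one period, these crossings form a circuit $w$, of length $k$ say. Between two of them, the walk makes arbitrary excursions that avoid the next edge of the axis. At height $h$ their total weight is $1/(1-v)$ if the circuit goes straight, $P_h/(1-v)$ at a peak, and $R_h/(1-v)$ at a valley. Now
\[
P_hR_{h'}=\frac v\kappa\Big(\frac d{1-v}\Big)^{-(h-h')},
\]
and the descents of $w$ have total length $k/2$. The product of all these weights is therefore $W_v(w)$.

A period may be started at any of its $p$ visits to height $0$, or after any of its $k$ first crossings. By double counting, the non-trivial words contribute $\sum_wk^{-1}W_v(w)\chi(w)$ to $\sum_pp^{-1}t^p\Tr(H/t_*)^p$. Consequently
\[
\Tr(H/t_*)^p=\frac1{2\pi i}\oint t^{-p}\Big(\frac{N^2-1}{1-v/\kappa}\,\frac{\mathrm dt}t+\sum_w\frac{\chi(w)}k\,\mathrm dW_v(w)\Big),
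\]
with residues taken term by term. For $p\ge1$ we may subtract the constant $(1-v_*/\kappa)^{-1}$ from $(1-v/\kappa)^{-1}$. Then use
\[
\frac{\mathrm dt}t=\frac{1-v/v_*}{1-v}\,\frac{\mathrm dv}v,\qquad
\frac{\mathrm dW_v}{kW_v}=\frac12\Big(\frac{\tn(w)}k+\frac v{1-v}\Big)\frac{\mathrm dv}v.
\]
Averaging over rotations of $w$ replaces $\tn(w)/k$ by the indicator that the root is a turn. This proves the formulas. The integrand of $c_w(f)$ has no pole if $\tn(w)>2\deg f$, and consecutive turns are at most $m$ letters apart.
\end{proof}

\subsection{Test polynomials}
Let $S(\zeta)=\sinh\zeta/\zeta$, and let $D_k$ be the polynomial of degree $k$ such that
\begin{equation}\label{dirichlet}
D_k(\cosh\vartheta)=\frac1{2k+1}\sum_{|j|\le k}e^{j\vartheta}=\frac{\sinh((k+\frac12)\vartheta)}{(2k+1)\sinh(\vartheta/2)}.
\end{equation}
Given a real scale $\ell\ge4$ and an integer $p\ge2$, we set
\[
k_\ell=\big\lfloor\ell\sqrt{m/(m+1)}\big\rfloor,\qquad
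Q(y)=y^{Ak_\ell}D_{k_\ell}(y),\qquad f_p=Q^{2p}.
\]
Here $A$ is an absolute integer chosen in the next proof. Our contour will be
\begin{equation}\label{contour}
v=v_*e^{-\zeta/\ell},\qquad\operatorname{Re}\zeta=1,\quad|\operatorname{Im}\zeta|\le\pi\ell.
\end{equation}

\begin{lem}\label{test}
On \eqref{contour} we have $|f_p(y(v))|\le C_p|\zeta|^{-2p}$. For every circuit $w$,
\begin{equation}\label{cw}
|c_w(f_p)|\le C_p\,\ell^{-1}\varrho_{v_*}(w)W_{v_*}(w).
\end{equation}
As $\ell\to\infty$, uniformly in $d$ and $m$, we have $f_p(y(v))\to S(\zeta)^{2p}$ for fixed $\zeta$, and
\begin{equation}\label{det}
N^2\mathcal D(f_p)\sim I_p\,\frac{\omega^3}{\ell^3},\qquad I_p=\frac1\pi\int_{\mathbb R}t^2\Big(\frac{\sin t}t\Big)^{2p}\mathrm dt.
\end{equation}
\end{lem}
\begin{proof}
Put $\sigma=\zeta/\ell=1/\ell+i\theta$. For small $\sigma$, uniformly in $m$,
\[
\ln y(v)=\sigma-m\ln\Big(1+\frac{1-e^{-\sigma}}m\Big)=\frac{m+1}{2m}\sigma^2+O(|\sigma|^3).
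\]
So $y(v)=\cosh\vartheta$ with $\vartheta=\sqrt{(m+1)/m}\,\sigma+O(|\sigma|^2)$, which gives the pointwise limit.

The identity $|1-v|^2=(1-|v|)^2+2|v|(1-\cos\theta)$ gives $|y(v)|\le\exp(C/\ell^2-c\theta^2)$ on the whole contour. In particular $y(v)$ is bounded, so $|\operatorname{Re}\vartheta|\le C(1/\ell+\theta^2)$ everywhere. Also $2|\sinh(\vartheta/2)|^2=|y(v)-1|\ge c\theta^2$ when $|\theta|\ge C/\ell$. By \eqref{dirichlet},
\[
|D_{k_\ell}(y(v))|\le Ce^{Ck_\ell\theta^2}/|\zeta|.
\]
If $A$ is large enough, the factor $y^{Ak_\ell}$ absorbs the exponential. This proves the first bound.

Then \eqref{cw} follows from $|\varrho_vW_v|\le\varrho_{v_*}W_{v_*}$. Finally, dominated convergence and \eqref{H2} give
\[
\mathcal D(f_p)\sim\frac{\ell^{-3}}{\kappa m(1-v_*/\kappa)^2}\,\frac1{2\pi i}\int_{1+i\mathbb R}(-\zeta^2)S(\zeta)^{2p}\,\mathrm d\zeta.
\]
Moving the line of integration to $i\mathbb R$ yields \eqref{det}.
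\end{proof}

\section{Coding the Haar integrals}
\subsection{Patterns and rung cancellations}
Fix a \textit{shape}, that is, positive integers $k_1,\dots,k_r$, and let $K$ be their sum. The \textit{positions} $(i,j)$, with $j\in[k_i]$ read cyclically, are the edges of $r$ polygons. The corner between $(i,k_i)$ and $(i,1)$ is a \textit{root}.

Each position has two \textit{sides}, $(i,j,1)$ and $(i,j,2)$, exchanged by an involution $\iota$. The set $Z$ of sides is ordered lexicographically. Put
\[
\varphi(i,j,1)=(i,j+1,1),\qquad\varphi(i,j,2)=(i,j-1,2),
\]
so that $\iota\varphi\iota=\varphi^{-1}$. Given words $w^{(1)},\dots,w^{(r)}$ of these lengths, the side $(i,j,1)$ carries the letter $w^{(i)}_j$ and $(i,j,2)$ carries its inverse. The cycles of $\varphi$ then describe the $2r$ traces in $\prod_i|\Tr\mathcal U(w^{(i)})|^2$.

A sequence of transpositions $\mathbf t=(t_1,\dots,t_{|\mathbf t|})$ is \textit{monotone} if their larger elements are non-decreasing. Its \textit{support} $B$ is the set of elements that occur in it.

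\begin{defi}
A \textbf{pattern} is a permutation $\alpha$ of $Z$ with cycles of even length, together with a monotone sequence $\mathbf t$, such that:
\begin{enumerate}
\item $\nu:=\varphi^{-1}\alpha$ has no fixed point;
\item $B\cap\alpha B=\emptyset$, and $t_1\cdots t_{|\mathbf t|}=\alpha^2$ on $B$;
\item the cycles of $\alpha$ that avoid $B$, called \textbf{plain}, have length two;
\item there is no \textbf{rung}, that is, no plain cycle $(z\ \iota z)$.
\end{enumerate}
It is \textbf{compatible} with the words if $\alpha$ sends each side to a side carrying the inverse letter, and each transposition exchanges two sides carrying the same positive letter. Its \textbf{excess} is $x=K-\#\nu+|\mathbf t|$.
\end{defi}

\begin{prop}\label{wein}
If $w^{(1)},\dots,w^{(r)}$ are cyclically reduced and $K\le N$, then
\[
\EE\prod_{i=1}^r\chi(w^{(i)})=\sum_{\text{compatible patterns}}(-1)^{|\mathbf t|}N^{-x},
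\]
and the series converges absolutely.
\end{prop}
\begin{proof}
The Weingarten formula \cite{CS} gives
\[
\EE\prod_i|\Tr\mathcal U(w^{(i)})|^2=\sum_\alpha N^{\#\nu}\prod_{s\in[d]}\mathrm{Wg}\big(\alpha^2|_{Z_s}\big).
\]
Here $\alpha$ runs over the permutations that invert letters, and $Z_s$ is the set of sides carrying $(s,+)$. For a permutation $\pi$ of $k\le N$ ordered points,
\[
\mathrm{Wg}(\pi)=\sum_{\mathbf t}(-1)^{|\mathbf t|}N^{-k-|\mathbf t|},
\]
an absolutely convergent sum over the monotone factorizations of $\pi$ \cite{MN}. Merge the sequences of the different generators. We obtain the stated sum without condition 4. Condition 1 holds because the words are cyclically reduced.

Let $R$ be a set of positions. The terms in which every position of $R$ is a rung are exactly the terms obtained when each position of $R$ receives its own new independent Haar unitary. Integrating the new unitaries replaces $|\Tr\mathcal U(w^{(i)})|^2$ by $1$ for each polygon that meets $R$. Now sum over $R$ with the sign $(-1)^{|R|}$. This removes all terms with a rung. It also replaces each factor by $|\Tr\mathcal U(w^{(i)})|^2-1$, since the signs of the non-empty subsets of a polygon add up to $-1$.
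\end{proof}

Multiply the transpositions one at a time, and let $g$ be the number of steps that split a cycle. Then $|\mathbf t|=K-\#\alpha+2g$, so
\begin{equation}\label{excess}
x=2g+\frac12\sum_{c\text{ cycle of }\nu\text{ or of }\alpha}(|c|-2).
\end{equation}
We record three facts.
\begin{itemize}
\item The excess is even, because $\varphi$ is an even permutation.
\item We have $|B|\le2|\mathbf t|\le2x$, and at most $6x$ sides lie in cycles of $\nu$ of length at least three.
\item At most $2g$ two-cycles of $\alpha$ are not plain. Indeed, such a cycle contains a point of $B$ fixed by $\alpha^2$, and the last transposition containing this point is a splitting step.
\end{itemize}

\subsection{Skeletons}
Two positions form a \textit{regular pair} if their four sides make up two plain cycles $(z\ z')(\iota z\ \iota z')$. The other positions are \textit{irregular}, and $b$ denotes their number.

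Glue the $r$ polygons along the regular pairs, with $z$ and $z'$ running in opposite directions. Then shrink each irregular position to a point. The result is a graph $\Gamma$ with at most $r$ components, whose edges are the regular pairs. A vertex $u$ has a degree $D_u$ and contains $r_u$ roots. It is \textit{dirty} if an irregular position was shrunk into it, and \textit{clean} otherwise. Its corners are cyclically ordered, and consecutive corners are separated by a half-edge or by an irregular position.

Algebraically, write $\alpha=\alpha_{\mathrm r}\alpha_{\mathrm i}$ as the product of its regular and irregular cycles, and identify each side with its terminal corner. Going around a vertex is then the permutation $\psi=\varphi^{-1}\alpha_{\mathrm r}$. The involution $\theta=\iota\alpha_{\mathrm r}$ satisfies $\theta\psi\theta=\psi^{-1}$. Neither $\theta$ nor $\psi\theta=\varphi^{-1}\iota$ has a fixed point, so $\theta$ cannot reflect a cycle of $\psi$ onto itself. Each vertex $u$ thus has two \textit{lifts}: two cycles of $\psi$, exchanged by $\theta$, each with $D_u$ regular sides. The lifts of a clean vertex are cycles of $\nu$, so its degree is at least two.

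\begin{defi}
A \textbf{skeleton} is a pattern in which every clean vertex of degree two contains a root. We denote by $E$ and $V$ its numbers of edges and vertices. A vertex is \textbf{light} if it is
\begin{center}
(i) clean with $D_u=3$, $r_u=0$,\quad(ii) clean with $D_u=2$, $r_u=1$,\quad or\quad(iii) dirty with $D_u=2$, $r_u=0$.
\end{center}
Other vertices are \textbf{heavy}. The skeleton is \textbf{cubic} if all its vertices have type (i) or (ii).
\end{defi}

Erasing a clean unrooted vertex of degree two merges two edges. It changes none of $x$, $b$ and $|\mathbf t|$. Hence every pattern arises from a unique skeleton by subdividing each edge into a \textit{chain} of positive length. A cubic skeleton has $x$ vertices of type (i), $r$ vertices of type (ii), and $E=r+3x/2$ edges.

\begin{lem}\label{euler}
Set
\[
x_u=\begin{cases}D_u-2&\text{if $u$ is clean or $D_u\ge4$,}\\
D_u-1&\text{if $u$ is dirty and $D_u\in\{2,3\}$,}\\
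D_u&\text{if $D_u\le1$.}\end{cases}
\]
Then $x\ge\sum_ux_u$. In particular, every skeleton has $E\le r+3x/2$.
\end{lem}
\begin{proof}
Call \textit{cluster} an orbit $O$ of the group generated by $\nu$ and $\alpha_{\mathrm i}$. It is a union of cycles of $\psi=\nu\alpha_{\mathrm i}^{-1}$. It defines a connected graph whose nodes are its cycles of $\nu$ and its irregular cycles of $\alpha$. Each irregular side is an edge joining the two cycles that contain it, and each of the $D_O$ regular sides is a pending half-edge. If $\mathrm{rk}_O$ is the cycle rank of this graph, then
\[
\sum_{\text{nodes}}(\deg-2)=D_O+2\,\mathrm{rk}_O-2.
\]
If the graph is a tree, then $D_O\ge2$, and $O$ is a single cycle of $\psi$, namely the contour of the tree. Let $n_u\le2$ be the number of lifts of $u$ that are tree clusters. By \eqref{excess},
\[
x\ge2g+\sum_u(D_u-n_u).
\]
We have $D_u-n_u\ge x_u$, except when $u$ is dirty, $D_u\in\{2,3\}$ and $n_u=2$. In that case one unit is missing. It remains to show that there are at most $2g$ such vertices.

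In each of the two trees above such a vertex, $\sum(\deg-2)\le1$. So all cycles of $\alpha$ have length two, and the tree consists of $D_u$ arms, of lengths $l_a\ge0$, each ending in a regular side. Along the contour, $\alpha$ pairs the $i$-th side before the $a$-th regular side with the $i$-th side after it, for $i\le l_a$. The gaps between regular sides have sizes $l_a+l_{a+1}$. With three arms, the gaps determine the $l_a$. With two arms, the pairing depends only on $l_1+l_2$.

The pairing is thus determined by the cyclic order and the places of the regular sides, by a rule invariant under reversal. Now $\theta$ reverses the order and equals $\iota$ on irregular sides. So if $(z\ z')$ is an irregular cycle in one lift, then $(\iota z\ \iota z')$ is a cycle in the other. They cannot both be plain, since the positions are irregular. Each such vertex therefore has its own non-plain two-cycle, and there are at most $2g$ of those.

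Finally $D_u\le3x_u$, except at the clean vertices of degree two, of which a skeleton has at most $r$.
\end{proof}

\subsection{Counting skeletons}
\begin{lem}\label{count}
For each $\epsilon>0$ there is $C=C(r,\epsilon)$ with the following property. The number of skeletons with excess $x$, with $b$ irregular positions and with at most $L$ positions is at most $C^{x+1}e^{\epsilon b}\min(x,L)^x$, where $0^0=1$.
\end{lem}
\begin{proof}
We have $K=2E+b\le2r+3x+b$, so there are at most $(2r+3x+b)^r$ shapes. Fix the shape and $g$, and put $x_0=x-2g\le2K$. We will use
\[
\sum_{j\le e}\binom{2K}j\le\lambda^{-e}(1+\lambda)^{2K}\qquad(0<\lambda<1).
\]

\textit{Choice of $\alpha$.} The pair $(\nu,\alpha)$ is a bipartite ribbon graph with edge set $Z$. Its degrees are at least two, and it has $x_0$ more edges than vertices. Mark one edge in each cycle of $\varphi=\alpha\nu^{-1}$. The isomorphism class of the marked graph then determines $\alpha$.

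Suppress all vertices of degree two, except the $\nu$-ends of the marked edges. There remain $e\le3x_0+2r$ edges, and the cycle rank is at most $x_0+2r$. Going around a spanning forest encodes this graph by a word of length $2e$ in three symbols, the places of the marks and of the starts of components, and a pairing of the half-edges outside the forest. This gives at most $C^{x_0+1}x_0^{x_0}$ possibilities. The suppressed vertices can be restored in at most $\binom{2K}e$ ways.

\textit{Choice of $\mathbf t$.} Choose $B$, of size $k\le\min(2x,K)$. Let $\pi=\alpha^2|_B$, so that $|\mathbf t|=k-\#\pi+2g$. There are at most $2^{k+|\mathbf t|}k^{|\mathbf t|}$ monotone sequences of this length on $B$. The number with product $\pi$ depends only on the conjugacy class of $\pi$, since symmetric polynomials in the Jucys--Murphy elements are central \cite{MN}. This class has at least
\[
\frac{k!}{2^k(\#\pi)!}\ge(2\mathrm e)^{-k}k^{k-\#\pi}
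\]
elements. So there are at most $C^xk^{2g}$ choices of $\mathbf t$.

Altogether we get at most $C(r,\lambda)^{x+1}(1+\lambda)^{4K}\min(x,K)^x$ patterns. Take $\lambda$ small and sum over $g$ and the shapes.
\end{proof}

\section{Computations of traces}
Fix $r$ and $p_1,\dots,p_r\ge2$. In Sections \ref{chains}--\ref{bounds}, constants depend only on these numbers unless stated otherwise. Let $L=2m\sum_i\deg f_{p_i}$, so that $\ell\le L\le Cm\ell$. For a skeleton $\Sigma$, put
\[
\cC(\Sigma)=(-1)^{|\mathbf t|}N^{-x}\sum\prod_{i=1}^rc_{w^{(i)}}(f_{p_i}).
\]
The sum runs over all subdivisions of $\Sigma$ and all compatible circuits. By Propositions \ref{trace} and \ref{wein},
\begin{equation}\label{expansion}
\EE\prod_{i=1}^r\cY(f_{p_i})=\sum_\Sigma\cC(\Sigma)\qquad\text{if }L\le N.
\end{equation}

\subsection{Sums over chains}\label{chains}
A chain $e$ is traversed twice. The heights of its two passes differ by a constant $q_e$, its \textit{shift}. The chain is therefore a reduced word drawn in a strip of width $m'=m-|q_e|\ge1$.

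For $1\le i\le m'$, write $(\uparrow,i)$ for the step from height $i-1$ to $i$, and $(\downarrow,i)$ for the reverse step. Let
\[
G(\mathsf a,\mathsf b)=\sum_wW_v(w)W_{v'}(w),
\]
summed over the non-empty reduced words in the strip whose first step is $\mathsf a$ and whose last step, read backwards, is $\mathsf b$. The matrix $G$ is symmetric.

A sequence of $l$ signs with $j$ turns comes from $d^l\kappa^j$ reduced words. Its total weight is thus $\beta^{-l}\tau^j$, where $\beta=\sqrt{(1-v)(1-v')}$ and $\tau=\sqrt{vv'}$. Conditioning on the first step gives $\cM G=I$, where
\begin{align*}
(\cM\mathbf g)(\downarrow,i)&=\beta\,\mathbf g(\uparrow,i)-\mathbf g(\uparrow,i+1)-\tau\,\mathbf g(\downarrow,i),\\
(\cM\mathbf g)(\uparrow,i)&=\beta\,\mathbf g(\downarrow,i)-\mathbf g(\downarrow,i-1)-\tau\,\mathbf g(\uparrow,i),
\end{align*}
with $\mathbf g(\uparrow,m'+1)=\mathbf g(\downarrow,0)=0$. We set
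\[
\phi(\downarrow,i)=\frac i{m'+1},\qquad\phi(\uparrow,i)=1-\frac i{m'+1}.
\]

\begin{lem}\label{green}
\begin{enumerate}
\item[(a)] If $v=v'=(1-\delta)v_*$ with $0<\delta<1$, then $G(\mathsf a,\mathsf b)\le1/\max(\delta,|q_e|/(m+1))$.
\item[(b)] Let $v=e^{-\zeta/\ell}/(m'+1)$ and $v'=e^{-\zeta'/\ell}/(m'+1)$, with $\zeta,\zeta'$ in a compact subset of $\{\operatorname{Re}\zeta>0\}$. As $\ell\to\infty$, uniformly in $m',\mathsf a,\mathsf b$,
\[
G(\mathsf a,\mathsf b)=\frac{2(m'+1)}{m'}\,\frac\ell{\zeta+\zeta'}\,\phi(\mathsf a)\phi(\mathsf b)+O(1).
\]
\item[(c)] The sum of $W_{v_*}(w)^2$ over the reduced words of length $l$ is at most $2(1+2/m)^l$. Over those that fit in a strip of width $m$, it is at most $C_\epsilon e^{\epsilon l}$ for each $\epsilon>0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\epsilon=1-v(m'+1)$, which is at least $\max(\delta,|q_e|/(m+1))$. Direct computation gives $\cM\phi=\frac\epsilon{m'+1}\mathbf 1$. By symmetry take $\mathsf b=(\downarrow,i_0)$, and let $\mathbf g_0$ be the indicator of $\{(\uparrow,i):i\le i_0\}$. Then $\cM\mathbf g_0\ge\mathbf 1_{\mathsf b}-v\mathbf 1$. So $\mathbf g=\mathbf g_0+\frac{1-\epsilon}\epsilon\phi$ is non-negative and satisfies $\cM\mathbf g\ge\mathbf 1_{\mathsf b}$. Iterating this inequality gives $G(\cdot,\mathsf b)\le\mathbf g\le1/\epsilon$.

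(b) Comparing with real parameters, (a) gives $|G|\le C\ell$. Write $\cM=\cM_*+\Delta$, where $\cM_*$ corresponds to $\zeta=\zeta'=0$. Both matrices are symmetric, and $\cM_*\phi=0$. Each row of $\Delta$ has two non-zero entries, of size $O(1/(m'\ell))$. Hence each column $\mathbf g$ of $G$ satisfies $\|\cM_*\mathbf g\|_1=O(1)$.

Subtract a multiple of $\phi$ so that $\mathbf g(\uparrow,1)=0$. The pair $(\mathbf g(\uparrow,i),\mathbf g(\downarrow,i-1))$ then starts from zero. It evolves in $i$ by a matrix $I+O(1/m')$, with a forcing term of total size $O(1)$, so it stays bounded. Using the symmetry of $G$ and $\phi(\uparrow,1)\ge1/2$, we get $G=\lambda\phi\phi^t+O(1)$ entrywise, for some scalar $\lambda$.

Next, $\phi^t\Delta G=\phi^t$ gives $\lambda\,\phi^t\Delta\phi=1+O(1/\ell)$. To first order, $\beta$ increases and $\tau$ decreases by $(\zeta+\zeta')/(2\ell(m'+1))$. As $\phi(\uparrow,i)+\phi(\downarrow,i)=1$, we find
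\[
\phi^t\Delta\phi=\frac{m'}{m'+1}\,\frac{\zeta+\zeta'}{2\ell}\,(1+O(1/\ell)).
\]

(c) The first sum equals $2(1+v_*)^{l-1}(1-v_*)^{-l}$. This also proves the second bound when $m\ge2/\epsilon$. For smaller $m$, the relations $\cM_*\phi=0$ and $1/(m+1)\le\phi\le1$ bound the sum by $4m(m+1)$.
\end{proof}

Going around a vertex, the height changes by $\pm q_e$ across each half-edge, and by $\pm1$ along each irregular position. Once the irregular letters are fixed, the shifts therefore satisfy one equation
\begin{equation}\label{flow}
\sum_{\text{half-edges at }u}\pm q_e=\text{constant}
\end{equation}
at each vertex $u$. The constant is zero if $u$ is clean.

\begin{lem}\label{shifts}
Let $\Upsilon:\mathbb Z\to[0,1]$ be even and non-increasing in $|q|$, with $\Upsilon(0)=1$. Let $E'$ be the number of edges with a heavy end. Suppose that $\sum\Upsilon^{3/2}\le M$ and, if $E'>0$, that $\sum\Upsilon\le MM'$, where $M,M'\ge1$. Then
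\[
\sum_{q\text{ solving }\eqref{flow}}\ \prod_e\Upsilon(q_e)\le M^{E-V+r}M'^{E'}.
\]
\end{lem}
\begin{proof}
Consider first a loop $e$ at a light vertex. If the vertex has degree two, it is a whole component. It then contains a root, so it has type (ii). There is a single polygon, and \eqref{flow} reads $2q_e=0$.

If the vertex has degree three, look at the corner between the two ends of $e$. If it joined a pass to itself, it would be the only corner of a polygon, hence a root. So it joins the two different passes, and \eqref{flow} reads $q_{e'}=\pm2q_e$ for the third edge $e'$. This edge is a bridge, it serves at most two loops, and $\Upsilon(q_{e'})\le\Upsilon(q_e)$.

The remaining edges between light vertices form a loopless graph of maximal degree three. They can be covered by three forests: order the vertices, and let each one put its edges towards earlier vertices in different forests. Extend these to spanning forests $F_1,F_2,F_3$ of $\Gamma$. Bridges lie in all three. Put $p_e=1$ if $e$ has a heavy end, and $p_e=3/2$ otherwise. Then
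\[
\prod_e\Upsilon(q_e)\le\prod_{i=1}^3\Big(\prod_{e\notin F_i}\Upsilon(q_e)^{p_e}\Big)^{1/3},
\]
where a loop at a light vertex of degree three takes its extra exponent $1/2$ from its bridge.

A solution of \eqref{flow} is determined by its values on the at most $E-V+r$ edges outside $F_i$. H\"older's inequality concludes.
\end{proof}

\subsection{Sums over irregular positions}
For $0<v\le v_*$, give each irregular position the factor $(d(1-v))^{-1/2}$. Give each non-root turn between two irregular positions the factor $(v/\kappa)^{1/2}$. Their product is the \textit{irregular weight}. By \eqref{H2}, every factor is at most $\sqrt{3/4}$.

\begin{lem}\label{irregular}
For any skeleton, sum the irregular weight over all assignments of letters to the irregular positions that come from compatible circuits on some subdivision. This sum is at most $C^{x+1}e^{-cb}$, with $c>0$ absolute.
\end{lem}
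\begin{proof}
We may assume that such an assignment exists. Group the irregular positions into \textit{classes}, linking two positions when they have sides in a common cycle of $\alpha$ or in a common transposition. One letter determines all the letters of its class. A class has at least two elements, because there is no rung and a transposition involves two positive sides.

Call an irregular position, and its two sides, \textit{ordinary} if:
\begin{itemize}
\item it is not adjacent to a root;
\item its two neighbours are irregular;
\item the sides of these three positions lie in plain cycles of $\alpha$;
\item the corners at the ends of its sides lie in two-cycles of $\nu$.
\end{itemize}
By Lemma \ref{euler} and the facts after \eqref{excess}, at most $C(x+1)$ irregular positions are not ordinary. A class of size $\mu$ containing one of them contributes at most
\[
2d\,(d(1-v))^{-\mu/2}\le C(3/4)^{\mu/2}.
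\]

The sides of any other class form two cycles $o$ and $\iota o$ of the permutation $\iota\alpha$, and all sides of $o$ carry the same letter. We have $|o|\ge3$, since length one gives a rung and length two gives a regular pair. At an ordinary side $z$ we have $\alpha\varphi^{\pm1}z=\varphi^{\mp1}\alpha z$, so $\iota\alpha$ commutes with $\varphi^{\pm1}$ at $z$. Hence $\varphi^{\pm1}o$ are again cycles of $\iota\alpha$.

The cycles made of ordinary sides are therefore arranged in maximal strings $o,\varphi o,\dots,\varphi^{l-1}o$. Strings end, because every polygon has a root. The next cycle $\varphi^lo$ contains an irregular side that is not ordinary, so there are at most $C(x+1)$ strings.

The involution $\iota$ permutes the strings. It fixes none, since a non-empty reduced word differs from its inverse. A pair of mirror strings thus covers $\mu\ge3$ disjoint intervals of $l$ positions, all carrying the same word up to inversion. By Lemma \ref{green}(c) with a small fixed $\epsilon$, it contributes at most
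\[
\sum_wW_{v_*}(w)^\mu\le(3/4)^{l(\mu-2)/2}C_\epsilon e^{\epsilon l}\le Ce^{-cl\mu}.
\]
Multiply these bounds, replacing all unused turn factors by $1$.
\end{proof}

\subsection{Bounds at a given excess}\label{bounds}
Set
\[
\eta=\frac{m\ell}N,\qquad\eta_x=\frac\ell N\sqrt{m\Big(m+\frac\ell{x+1}\Big)},\qquad\text{so that}\quad\eta\le\eta_x\le\eta_0.
\]

\begin{prop}\label{bound}
Let $\cC_x$ be the sum of $|\cC(\Sigma)|$ over the skeletons of excess $x$, and let $\delta=(x+1)/\ell$.
\begin{enumerate}
\item[(a)] If $\delta\le1/2$, then $\cC_x\le C^{x+1}(1+m/\ell)^r\eta_x^x$. For the sum over non-cubic skeletons, this bound may be multiplied by $\delta^{1/8}+\mathbf 1(x>0)\,\eta/\eta_x$.
\item[(b)] If $\delta>1/2$, then $\cC_x\le m^{2r}(C\eta)^x$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Put $v=(1-\delta)v_*$ and $\Lambda=1+m\delta$. A circuit with $c_w\ne0$ has $\tn(w)\le C\ell$ and length at most $Cm\ell$. Hence $W_{v_*}(w)\le C^{x+1}W_v(w)$, and we may use $W_v$ in \eqref{cw}.

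Choose the irregular letters, the shifts, the direction of each half-edge, and the height of one corner at each vertex. These data fix the end steps of every chain. The choice of a height, together with the turn and root factors at $u$, costs at most $Cm_u$, where $m_u$ is as follows.
\begin{itemize}
\item If $u$ is clean of degree three, two half-edges have the same direction and form a turn. So $m_u=\sqrt m$.
\item If $u$ is clean of degree two, either both corners are turns or $\varrho_{v_*}=1/(2m)$. So $m_u=1$.
\item If $D_u=0$, then $u$ contains a root. Either it is a turn or $\varrho_{v_*}=1/(2m)$. So $m_u=\sqrt m$.
\item In all other cases we take $m_u=m$.
\end{itemize}
By Lemma \ref{green}(a), a chain costs at most $\delta^{-1}\Upsilon(q_e)$, where $\Upsilon(q)=\min(1,2m\delta/|q|)\,\mathbf 1(|q|<m)$. We have $\sum\Upsilon^{3/2}\le C\Lambda$ and $\sum\Upsilon\le C\Lambda\ln(e/\delta)$. Lemmas \ref{shifts} and \ref{irregular} now give
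\begin{equation}\label{one}
|\cC(\Sigma)|\le C^{x+1}e^{-cb}N^{-x}\ell^{-r}\delta^{-E}\Lambda^{E-V+r}\ln(e/\delta)^{E'}\prod_um_u.
\end{equation}

By Lemma \ref{count}, summing over $\Sigma$ against $e^{-cb}$ costs $C^{x+1}(x+1)^x$. Each unit of excess thus carries the factor
\[
\frac{x+1}N=\eta_x\,\delta^{3/2}(m\Lambda)^{-1/2}\le\eta_x.
\]
By Lemma \ref{euler}, we can assign $x_u$ of these units to the vertex $u$. Apart from $\Lambda^r$, the logarithms and the unassigned units, the bound becomes $\prod_u\ell^{-r_u}\Phi_u$, where
\[
\Phi_u=m_u\,\eta_x^{x_u}\,\delta^{(3x_u-D_u)/2}\,m^{-x_u/2}\,\Lambda^{(D_u-x_u)/2-1}.
\]
Using $\Lambda\ge\max(1,m\delta)$, we find:
\[
\begin{array}{c|ccccccc}
D_u&0&1&2\text{ clean}&2\text{ dirty}&3\text{ clean}&3\text{ dirty}&\ge4\\\hline
\Phi_u\le&\delta^{-1/2}&\eta_x\delta^{1/2}&\delta^{-1}&\eta&\eta_x&\eta_x^2\delta^{3/2}&\eta_x^{D_u-2}\delta^{D_u-3}
\end{array}
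\]
Each root supplies a further factor $\ell^{-1}\le\delta$. Vertices of degree zero and clean vertices of degree two are rooted. So a light vertex contributes at most $\eta_x^{x_u}$, and one of type (iii) at most $\eta$. A heavy vertex contributes, with its logarithms, at most
\[
\eta_x^{x_u}\delta^{(D_u+1)/8}\ln(e/\delta)^{D_u}\le C^{D_u}\eta_x^{x_u}\delta^{1/8}.
\]
A non-cubic skeleton has a heavy vertex or a vertex of type (iii), and the latter forces $x>0$. Since $\Lambda\le(x+1)(1+m/\ell)$, this proves (a).

(b) Here $x\ge\ell/4$. With $\bar x=\min(x,L)$, we have $1\le L/\bar x\le Cm$. Use \eqref{cw}, choose the $r$ initial heights, and ignore the strip along the chains. The chain lengths can be chosen in at most $\binom LE\le e^{\bar x}(L/\bar x)^E$ ways. By Lemma \ref{green}(c), their letters cost at most $2^Ee^{2L/m}\le C^x$. Each of the $V_3$ clean vertices of degree three still contains a turn. Lemmas \ref{count} and \ref{irregular} give
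\[
\cC_x\le C^xm^r\max_\Sigma\,(\bar x/N)^x(L/\bar x)^Em^{-V_3/2}.
\]
Distribute this over the vertices as before. A clean vertex of degree three gives $(\bar x/N)(L/\bar x)^{3/2}m^{-1/2}\le CL/N$. Each of the at most $r$ clean vertices of degree two gives at most $Cm$. Any other vertex has $D_u/2\le x_u$ and gives at most $(L/N)^{x_u}$. An unassigned unit gives at most $L/N$. Finally $L/N\le C\eta$.
\end{proof}

\subsection{Cubic skeletons}
\begin{prop}\label{cubic}
Let $\ell=T\omega$ with $T>0$ fixed, and suppose that $m/\omega\to\gamma\in[0,\infty)$. For a cubic skeleton $\Sigma$, let $i(e)$ and $i'(e)$ be the polygons on the two sides of the edge $e$. Then $\cC(\Sigma)$ converges to
\[
J_\gamma(\Sigma)=T^{3x/2}\sum_{q\text{ solving }\eqref{flow}}\ \int_{(1+i\mathbb R)^r}\prod_e\frac1{\zeta_{i(e)}+\zeta_{i'(e)}+2T|q_e|/\gamma}\ \prod_{j=1}^r\frac{S(\zeta_j)^{2p_j}\,\mathrm d\zeta_j}{2\pi i}.
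\]
For $\gamma=0$ only $q=0$ is kept, and the term $2T|q_e|/\gamma$ is omitted.
\end{prop}
\begin{proof}
Write each $c_w$ as an integral over \eqref{contour}, and sum over circuits inside the integrals. All terms are dominated by their values at the real point $v_*e^{-1/\ell}$. As in \eqref{one}, the integrand with given shifts is at most
\[
C\prod_j|\zeta_j|^{-4}\prod_e\min\Big(1,\frac{2m}{\ell|q_e|}\Big).
\]
Since $m/\ell$ is bounded, the last product is at most $C\prod_e(1+|q_e|)^{-1}$. This is summable by Lemma \ref{shifts}, as $E'=0$. We may therefore take the limit with $\zeta$ and $q$ fixed. If $\gamma=0$, the terms with $q\ne0$ vanish in the limit.

\textit{Generators at the ends of a chain.} Fix a sequence of $l\ge2$ signs and the generators of its two end letters. The number of reduced words is an entry of a product of $l-1$ matrices, each equal to $\mathsf J$ at a straight corner or to $\mathsf J-I$ at a turn. Here $\mathsf J$ is the $d\times d$ matrix of ones. If one factor is $\mathsf J$, all entries are equal. Otherwise the signs alternate. The entries then agree up to a relative error $O((d-1)^{2-l})$, and the sequence has weight at most $2m^{1-l}$.

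Since $m(d-1)\ge2$, the two end generators are uniform and independent up to an error of total mass $O(1)$, the case $l=1$ included. This is negligible, as a chain has weight of order $\ell$. At a vertex, the only constraint is that half-edges with the same direction carry distinct generators.

\textit{Zero shifts.} Apply Lemma \ref{green}(b). Each edge gives $c_m\ell/(\zeta_{i(e)}+\zeta_{i'(e)})$, with $c_m=2(m+1)/m$, and leaves a factor $\phi$ at each end. At height $h$, this factor is $\phi_+=(m-h)/(m+1)$ for an upward half-edge and $\phi_-=h/(m+1)$ for a downward one.

Two uniform generators are distinct with probability $\kappa$, and three with probability $\kappa(2\kappa-1)$. A vertex of type (i) has one or three turns, and gives
\[
\mathcal V_3=\sqrt{\kappa v_*}\sum_{h=0}^m\Big[3\phi_+\phi_-(\phi_++\phi_-)+v_*\Big(2-\frac1\kappa\Big)(\phi_+^3+\phi_-^3)\Big]
=\sqrt{\kappa v_*}\,\frac{m^2}{2(m+1)}\Big(1-\frac{v_*}\kappa\Big).
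\]
A vertex of type (ii) has root weight $1/(2m)$ if it is straight. Otherwise its root weight and its two turns give $\frac{m+1}{2m}\cdot\frac{v_*}\kappa\cdot\kappa=\frac1{2m}$. It thus gives
\[
\mathcal V_2=\frac1{2m}\sum_{h=0}^m(\phi_++\phi_-)^2=\frac m{2(m+1)}.
\]
We have $c_m\mathcal V_2=1$, and $c_m^{3/2}\mathcal V_3=N\omega^{-3/2}$ by the definition of $\omega$. As $E=r+3x/2$, the overall factor is
\[
N^{-x}\ell^{-r}(c_m\ell)^E\,\mathcal V_2^r\,\mathcal V_3^x=T^{3x/2}.
\]

\textit{Non-zero shifts, $\gamma>0$.} Now $m\to\infty$. Lemma \ref{green}(b) applies with $\zeta$ and $\zeta'$ both increased by $\ell\ln\frac{m+1}{m+1-|q_e|}$, which tends to $T|q_e|/\gamma$. Fixed shifts change $\mathcal V_2$ and $\mathcal V_3$ by a relative amount $O(1/m)$. The formula follows.
\end{proof}

\section{Proof of Theorem \ref{norm}}
Choose $\ell\le\ln^2N$ with $\ell/\ln N\to\infty$ and $m\ell/N\to0$. Then $\eta_0\to0$, and $L\le N$ for large $N$. By \eqref{expansion} and Proposition \ref{bound} with $r=2$,
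\[
\EE\,\cY(f_2)^2\le C(1+m/\ell)^2.
\]
The terms in part (b) of that proposition contribute $O(m^42^{-\ell/2})=o(1)$. On the other hand, \eqref{det} gives
\[
N^2\mathcal D(f_2)\asymp\frac{N^2}{m\ell^3}=\frac{1+m/\ell}{\eta_0^2}.
\]
Hence $1\le\Tr f_2(H)\le N^2$ with probability tending to one.

We have $f_2(y)\ge y^\ell$ for $y\ge1$, and $0\le f_2(y)\le y^\ell$ on $[0,1]$. Since $\ell/\ln N\to\infty$, the two bounds on the trace force $\|H\|\to1$ in probability. This is the first claim. The second follows from $(m+1)^{m+1}/m^m\sim em$.\qed

\section{Proof of Theorem \ref{main} and Corollary \ref{ram}}\label{proofmain}
Here $m/\omega\to0$ and $\omega\ge\sqrt N$ for large $N$. We take $\ell=T\omega$ with $T>0$ fixed.

\subsection{Limiting moments}
We have
\begin{equation}\label{etax}
\eta^2\asymp T^2\,\frac m\omega,\qquad\eta_x^2\asymp T^2\Big(\frac m\omega+\frac T{x+1}\Big).
\end{equation}
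Thus $L=o(N)$. By Proposition \ref{bound}, for large fixed $x_1$ the skeletons with $x>x_1$ contribute at most $2^{-x_1}+o(1)$ to \eqref{expansion}. For fixed $x$, we have $\delta\to0$ and $\eta/\eta_x\to0$, so only the finitely many cubic skeletons remain. By Proposition \ref{cubic} and \eqref{det},
\begin{equation}\label{moments}
\EE\prod_{i=1}^r\big(\Tr f_{p_i}(H)-I_{p_i}T^{-3}\big)\longrightarrow\sum_{\Sigma\text{ cubic}}J_0(\Sigma).
\end{equation}
The same bounds show that the right-hand side is bounded uniformly for $T\le1$.

\subsection{The same moments for the GOE}
Let $X$ be a GOE matrix of size $n$. In this subsection $\ell=Tn^{1/3}$ and $\tilde f_p=D_{\lfloor\ell\rfloor}^{2p}$. Define $\mathsf P_k(2\cosh\vartheta)=2\cosh k\vartheta$ and
\[
Y_k=\Tr\mathsf P_k(X)+n\mathbf 1(k=2).
\]

Wick's formula writes $\EE\prod_i\Tr X^{k_i}$ as the sum of $n^{V-E}$ over all gluings in pairs, with either direction, of the edges of $r$ polygons. We remove the vertices of degree one by inclusion--exclusion over corners; compare \cite{KMS}. Forcing a corner to be such a vertex deletes its two adjacent positions and does not change the weight. For $k\ge3$, the signed sum replaces $X^k$ by the matching polynomial of a $k$-cycle, which is $\mathsf P_k(X)$. For $k=2$ it gives $\Tr X^2-2n+n=Y_2$, and for $k=1$ nothing changes. Therefore
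\[
\EE\prod_iY_{k_i}=\sum_{\text{patterns with }b=0}n^{-x/2}.
\]

Write $\tilde f_p(\cosh\vartheta)=\sum_{k\in\mathbb Z}c_ke^{k\vartheta}$, so that
\[
\Tr\tilde f_p(X/2)=n(c_0-c_2)+\sum_{k\ge1}c_kY_k,\qquad
c_k=\frac1{2\pi i\ell}\int_{1-i\pi\ell}^{1+i\pi\ell}\tilde f_p\Big(\cosh\frac\zeta\ell\Big)e^{-k\zeta/\ell}\,\mathrm d\zeta.
\]
By \eqref{dirichlet}, $\tilde f_p(\cosh(\zeta/\ell))$ is $O(|\zeta|^{-2p})$ and tends to $S(\zeta)^{2p}$. So $|c_k|\le C/\ell$. Using $c_2=c_{-2}$, we also get $n(c_0-c_2)\to I_pT^{-3}$.

Only shapes of total length at most $L=O(\ell)$ occur. For a skeleton with $b=0$,
\[
r+\frac{3x}2-E=\sum_u(D_u-3+r_u),
\]
which vanishes if the skeleton is cubic and is at least one otherwise. Put $\bar x=\min(x+1,L)$. By Lemma \ref{count} and $\binom LE\le e^{\bar x}(L/\bar x)^E$, the skeletons of excess $x$ contribute at most $C^{x+1}T^{3x/2}\bar x^{-x/2}$. The non-cubic ones have an extra factor $\bar x/L$.

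In a cubic skeleton, a chain gives $\sum_{l\ge1}e^{-l(\zeta+\zeta')/\ell}$. This is $O(\ell)$ and asymptotic to $\ell/(\zeta+\zeta')$, so the contribution of $\Sigma$ tends to $J_0(\Sigma)$. Hence \eqref{moments} also holds with $\Tr\tilde f_{p_i}(X/2)$ in place of $\Tr f_{p_i}(H)$.

\subsection{Identification of the limit}\label{identification}
Put $y=1+\frac{m+1}{2m}a/\omega^2$. Then $f_p(y)$ converges, locally uniformly in $a$, to
\[
F_{T,p}(a):=S(T\sqrt a)^{2p}.
\]
By \eqref{dirichlet}, $Q(y)^2\le C/(T^2|a|)$ for $0\le y<1$, and $Q(y)\ge1+cT^2a$ for $y\ge1$. Hence, for $p\ge3$,
\begin{equation}\label{tails}
f_p(y)\le\frac C{T^2R}\big(f_{p-1}(y)+f_{p+1}(y)\big)\qquad\text{if }y\ge0\text{ and }|a|\ge R.
\end{equation}

Given $R$, choose $T$ such that $F_{T,2}\ge1/2$ on $[-R,0]$. Then \eqref{moments} bounds $\EE\xi_N([-R,\infty))$, so $(\xi_N)$ is tight. With $T=1$ we also get
\begin{equation}\label{escape}
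\limsup_N\EE\,\xi_N([R,\infty))\le C/R.
\end{equation}
Let $\xi$ be a subsequential limit. By \eqref{tails}, the variables $\Tr f_p(H)$ with $p\ge3$ converge jointly in law to the $\xi(F_{T,p})$ along that subsequence. All their moments are bounded, so the joint moments converge as well.

The same argument applies to the GOE, whose limit is the Airy$_1$ process $\xi_{\mathrm{Ai}}$. Only the eigenvalues below $-2$ need a comment. For $y\le-1$, \eqref{dirichlet} gives $|D_k(y)|\le4D_{2k}(-y)/(2k+1)$. As $-X$ has the law of $X$, their expected contribution is $O(\ell^{-2p})$. We conclude that, for all $T>0$ and $p_i\ge3$,
\begin{equation}\label{equal}
\EE\prod_i\xi(F_{T,p_i})=\EE\prod_i\xi_{\mathrm{Ai}}(F_{T,p_i}).
\end{equation}

Now fix $t>0$ and let $T\to0$ with $p=\lfloor3t/T^2\rfloor$. Then $F_{T,p}(a)\to e^{ta}$. For real $z$ we have $S(z)\le e^{z^2/6}$ and $(\sin z/z)^2\le(1+z^2/3)^{-1}$. So, for small $T$,
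\[
F_{T,p}(a)\le e^{ta}\,\mathbf 1(a\ge0)+C_t(1+|a|)^{-3}\,\mathbf 1(a<0).
\]
The second term is at most a constant times $\int_{1/2}^1F_{T',3}(a)\,\mathrm dT'$. Its integral against either process therefore has moments of all orders. The integral of the first term against $\xi_{\mathrm{Ai}}$ is at most $e^{ta_{\max}}\xi_{\mathrm{Ai}}(F_{1,3})$, where $a_{\max}$ is the largest point. It also has moments of all orders. By Fatou's lemma and \eqref{equal}, the same holds for $\xi$.

Dominated convergence now gives $\EE\prod_i\xi(e^{t_ia})=\EE\prod_i\xi_{\mathrm{Ai}}(e^{t_ia})<\infty$ for all $t_i>0$. By uniqueness of Laplace transforms, the moment measures agree. So $\xi$ is the Airy$_1$ process.

Together with \eqref{escape}, this gives the convergence of $(a_1,\dots,a_k)$. Taking a square root in the definition of $a_1$ gives the last claim of the theorem. Corollary \ref{ram} is the case $t=0$.\qed

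\section{Proof of Theorem \ref{threshold}}
Suppose that $\xi_N$ converges to $\xi_{\mathrm{Ai}}$ along a subsequence. We may assume that $m/\omega\to\gamma\in(0,\infty)$ along it. Take $\ell=T\omega$ with $T$ small. By \eqref{etax}, for $r\le4$ and $p_i\le4$, we have $L\le N$ and the bounds of Proposition \ref{bound} form a convergent geometric series.

In particular $\Tr f_2(H)$, $\Tr f_3(H)$ and $\Tr f_4(H)$ are bounded in $L^4$. As in Section \ref{identification}, it follows from \eqref{tails} and \eqref{det} that
\begin{equation}\label{contra}
\EE\,\cY(f_3)^2\longrightarrow\EE\big(\xi_{\mathrm{Ai}}(F_{T,3})-I_3T^{-3}\big)^2\le C.
\end{equation}
The constant does not depend on $T\le1$, because this limit is the right-hand side of \eqref{moments}.

We now compute the same quantity from \eqref{expansion}, with $r=2$. The excess is even, so the skeletons with $x>0$ contribute at most
\[
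C(1+\gamma/T)^2\,T^2(\gamma+T)+o(1)\le C_\gamma+o(1).
\]
The non-cubic skeletons with $x=0$ contribute $o(1)$. A cubic skeleton with $x=0$ has two vertices, both of type (ii). If each carries a loop, then the shifts vanish and $J_\gamma(\Sigma)$ does not depend on $T$. Otherwise $\Gamma$ is a cycle of length two with one polygon on each side. There are two such skeletons, one for each direction of gluing, and their shifts have one free parameter $q\in\mathbb Z$.

Let $\Theta$ be the density of a sum of six independent uniform variables on $[-1,1]$, whose two-sided Laplace transform is $S^6$. By Proposition \ref{cubic} and the identity $z^{-2}=\int_0^\infty ke^{-kz}\,\mathrm dk$, each of these two skeletons has
\[
J_\gamma(\Sigma)=\sum_{q\in\mathbb Z}\int_0^\infty k\,\Theta(k)^2e^{-2T|q|k/\gamma}\,\mathrm dk
=\int_0^\infty k\coth\Big(\frac{Tk}\gamma\Big)\Theta(k)^2\,\mathrm dk\ge\frac\gamma T\int_0^\infty\Theta(k)^2\,\mathrm dk.
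\]
Thus $\liminf\EE\,\cY(f_3)^2\ge c\gamma/T-C_\gamma$. For $T$ small enough, this contradicts \eqref{contra}.\qed

\end{document}
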